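\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,tabularx}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Wb}{\overline W}

\title{A Two-Point Identity and Equilibrium Uniqueness\\ in the Liquid-Restaking Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the liquid-restaking game of Zhang, Cho, and Marmolejo-Coss\'io, allocators share fixed reward pools in proportion to exposure and pay convex mean--variance costs. When all reward pools and background stakes are positive, their main theorem states that the game is strongly monotone, that it has exactly one pure Nash equilibrium, and that a projected method with a small enough step converges to it linearly.

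This note gives a simpler proof of the whole theorem. Subtracting the marginal rewards at two profiles gives a one-line identity, and completing a square then gives strong monotonicity. No Jacobian, Hessian, or integral is used. The classical contraction argument supplies the other conclusions together. Under the same assumptions, the proof yields a larger monotonicity modulus, which is optimal among bounds that depend only on reward pools, background stakes, and total capital. The identity also certifies a step size that does not depend on capital.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A liquid-restaking pool earns rewards by committing its depositors' capital to positions at which that capital may be slashed. Each position divides a fixed reward in proportion to committed stake, so pools dilute one another. Budgets and correlated losses also tie together each pool's choices at different positions.

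\citet{zhang2026} model this market as a game among \emph{allocators}. Their main result, Theorem~6.1, shows that positive background stake makes the game strongly monotone, with a unique equilibrium that projected gradient play finds at a linear rate. The substance of the theorem is an inequality between marginal rewards at two profiles. Their proof reaches it indirectly: it differentiates the marginal rewards, bounds the symmetric part of the Jacobian, and integrates along a segment.

A scalar example suggests a shorter route. To quantify how fast $1/t$ decreases, one can bound its derivative and integrate, or one can write $1/T-1/S=(S-T)/(ST)$. The second method turns out to work for proportional sharing with any number of allocators.

\paragraph{Approach and results.}
Consider two exposure vectors $p,q$ at one position, with total stakes $S,T$ including a background stake $b>0$. Let $f_b$ be the vector of marginal reward shares. Then
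\[
ST\bigl(f_b(q)-f_b(p)\bigr)=(p-q)+(S-T)\Bigl(\1-\frac pS-\frac qT\Bigr).
\]
Taking the inner product with $p-q$ and completing a square proves the required inequality. The projected update is then a contraction whose fixed points are the equilibria.

\paragraph{Contributions.}
The main contribution is this proof, which consists of Lemma~\ref{lem:identity} and the argument following Theorem~\ref{thm:main}. It keeps the original hypotheses and uses no earlier result about games or monotone operators. There are two by-products. First, the modulus improves by a factor between one and two, and becomes the best one that is uniform in the number of allocators and the division of capital. Second, the projected method converges for an explicit range of steps that is independent of capital.

Section~\ref{sec:context} compares the argument with earlier ones, and Section~\ref{sec:model} recalls the game. Section~\ref{sec:position} treats one position. Section~\ref{sec:equilibrium} proves the theorem and then the by-products, and Section~\ref{sec:discussion} discusses scope.

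\section{Context and Related Work}
\label{sec:context}

The proof draws on two lines of work: monotonicity of proportional-sharing games, and projection methods for variational inequalities.

\subsection{Monotonicity of proportional sharing}

\citet{rosen1965} introduced the Jacobian test for uniqueness in concave games. \citet{goodman1980} reduced it to three curvature conditions: concavity in a player's own action, convexity in rivals' actions, and concavity of a weighted total payoff. For Kelly auctions with entry barriers, which use the present sharing rule, \citet{bravo2018} establish diagonal strict concavity. \citet[Appendix~C]{ba2025} establish strong monotonicity for these auctions through a Hessian decomposition of Goodman's type.

The shortest earlier arguments that I know bound the Jacobian directly. \citet[Lemma~2 and equation~(6)]{harks2026} does so for atomic splittable congestion games. For the resource cost $-R/(b+s)$ at load $s$, his estimate integrates to exactly the modulus of \citet{zhang2026}. \citet[Appendix~C.6.2]{gawronsky2026} write the Jacobian's quadratic form as a sum of squares, and trace the inequality to \citet{ewerhart2020}. The quadratic form in Lemma~\ref{lem:identity} is a two-point version of the one in these papers and in \citet{zhang2026}. The observation made here is that it equals the finite difference exactly, once the share vector is replaced by the average of the two share vectors. Differentiating and integrating back are therefore both unnecessary; see Table~\ref{tab:comparison}.

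For the game with fixed budgets and no costs, \citet[Lemma~3.1 and Theorem~2.2]{sonin2026} had already obtained the same modulus as \citet{zhang2026}, together with uniqueness and linear convergence. Their verification is deferred to an appendix that I have not examined, so the table does not cover it.

\begin{table}[tbp]
\caption{Routes from the formula for marginal rewards to strong monotonicity.}
\label{tab:comparison}
\centering
\small
\begin{tabularx}{\linewidth}{@{}lXXl@{}}
\toprule
Proof & Object computed & Estimate & Passage to two profiles\\
\midrule
\citet{ba2025} & Weighted game Hessian & Signs of component Hessians & Second-order test\\
\citet{harks2026} & Jacobian & Coordinatewise AM--GM & Line integral\\
\citet{zhang2026} & Symmetrized Jacobian & Square and Cauchy--Schwarz & Line integral\\
This note & One difference & Square and Cauchy--Schwarz & None needed\\
\bottomrule
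\end{tabularx}
\end{table}

\subsection{Projection methods}

Solving a strongly monotone variational inequality by the contraction principle is classical \citep{lions1967,facchinei2003}. \citet{zhang2026} use the contraction estimate for convergence, after separate arguments for existence and uniqueness. Letting that estimate deliver all three conclusions is a textbook economy, and I claim no novelty for it. The passage from cocoercivity to longer steps is also standard \citep{zhu1996}. What Proposition~\ref{prop:steps} adds is the verification of cocoercivity for this game, using the AM--GM estimate of \citet{harks2026}.

\section{Model}
\label{sec:model}

\subsection{Exposure and payoffs}

The game and notation are those of \citet{zhang2026}. Allocator $i\in\{1,\dots,n\}$ has capital $W_i>0$ and a reuse cap $\kappa_i\in[1,m]$. Its exposures to the $m$ positions form a vector in
\[
\cX_i=\{x_i\in[0,W_i]^m:\ \1^\trans x_i\le\kappa_iW_i\}.
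\]
Put $\cX=\prod_i\cX_i$ and $\Wb=\sum_iW_i$. Given reward pools $R_j$, background stakes $b_j$, expected losses $d\in\R^m$, a symmetric loss covariance $V$, and risk weights $\eta_i$, the payoffs are
\begin{equation}
\label{eq:payoff}
u_i(x)=\sum_{j=1}^mR_j\frac{x_{ij}}{b_j+\sum_kx_{kj}}-d^\trans x_i-\frac{\eta_i}{2}x_i^\trans Vx_i.
\end{equation}
Write $x_{\cdot j}\in\R_+^n$ for the exposures at position $j$. Feasibility gives $\1^\trans x_{\cdot j}\le\Wb$.

\subsection{Marginal payoffs and the projected update}

For $b>0$ and $p\in\R_+^n$, define
\[
f_b(p)=\frac{\1}{S}-\frac{p}{S^2},\qquad S=b+\1^\trans p.
\]
Its $i$th entry is the derivative of the share $p_i/S$ with respect to $p_i$. The negative pseudo-gradient $\cF=-(\nabla_{x_i}u_i)_{i=1}^n$ thus has entries
\begin{equation}
\label{eq:F}
\cF_{ij}(x)=-R_j\,[f_{b_j}(x_{\cdot j})]_i+d_j+\eta_i(Vx_i)_j.
\end{equation}
The projected update with step $\tau>0$ is $P_\tau(x)=\Pi_{\cX}(x-\tau\cF(x))$. Vector norms and projections are Euclidean.

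Three textbook facts are used, for a nonempty closed convex set $K$ in Euclidean space.
\begin{enumerate}
\item[(F1)] The projection $\Pi_K$ is $1$-Lipschitz. For $x\in K$, one has $\Pi_K(x+v)=x$ if and only if $\langle v,y-x\rangle\le0$ for all $y\in K$.
\item[(F2)] A point $x\in K$ maximizes a differentiable concave function $u$ on $K$ if and only if $\langle\nabla u(x),y-x\rangle\le0$ for all $y\in K$.
\item[(F3)] (Banach.) A $c$-Lipschitz map $K\to K$ with $c<1$ has exactly one fixed point $x^\star$, and its iterates satisfy $\norm{x^t-x^\star}\le c^t\norm{x^0-x^\star}$.
\end{enumerate}

\section{Marginal Rewards at One Position}
\label{sec:position}

All interaction between allocators passes through $f_b$, so it suffices to understand a single position.

\begin{lemma}[Two-point comparison]
\label{lem:identity}
Let $b>0$ and $\theta=\Wb/(b+\Wb)$. If $p,q\in\R_+^n$ each have coordinate sum at most $\Wb$, then
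\begin{equation}
\label{eq:one-position}
\langle f_b(q)-f_b(p),\,p-q\rangle\ge\frac{1-\theta^2}{(b+\Wb)^2}\norm{p-q}^2.
\end{equation}
Moreover, $f_b$ is Lipschitz on this set of vectors.
\end{lemma}

\begin{proof}
Set
\[
S=b+\1^\trans p,\quad T=b+\1^\trans q,\quad z=p-q,\quad a=S-T=\1^\trans z,\quad
w=\frac12\Bigl(\frac pS+\frac qT\Bigr).
\]
Since $T/S=1-a/S$ and $S/T=1+a/T$,
\begin{equation}
\label{eq:identity}
ST\bigl(f_b(q)-f_b(p)\bigr)=a\1+\frac TS\,p-\frac ST\,q=z+a(\1-2w).
\end{equation}
Take the inner product with $z$, then use $(a-w^\trans z)^2\ge0$ and Cauchy--Schwarz:
\begin{equation}
\label{eq:square}
ST\langle f_b(q)-f_b(p),z\rangle
=\norm z^2+a^2-2a\,w^\trans z
\ge\norm z^2-(w^\trans z)^2
\ge(1-\norm w^2)\norm z^2.
\end{equation}
Now $S,T\le b+\Wb$ and $w\ge0$, so $\norm w\le\1^\trans w=1-\frac12(b/S+b/T)\le\theta$. This proves \eqref{eq:one-position}.

Finally, $|1-2w_i|\le1$, so the right side of \eqref{eq:identity} has norm at most $\norm z+\sqrt n\,|a|\le(n+1)\norm z$. As $ST\ge b^2$, the map $f_b$ is Lipschitz.
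\end{proof}

\paragraph{Reading the identity.}
The vector $w$ lists each allocator's reward share, averaged over the two profiles. Background stake always holds part of the pool, which keeps $\norm w$ below one. That gap is the source of strong monotonicity.

\section{Competition and Equilibrium}
\label{sec:equilibrium}

Return to the full game, and let $\theta_j=\Wb/(b_j+\Wb)$. The original modulus and the one given by Lemma~\ref{lem:identity} are
\begin{equation}
\label{eq:moduli}
\mu_R=\min_j\frac{R_jb_j}{(b_j+\Wb)^3},
\qquad
\mu_*=\min_j\frac{R_j(1-\theta_j^2)}{(b_j+\Wb)^2}
=\min_j\,(1+\theta_j)\frac{R_jb_j}{(b_j+\Wb)^3}.
\end{equation}
For positive $R_j$ and $b_j$, they satisfy $0<\mu_R<\mu_*<2\mu_R$. The next statement therefore contains Theorem~6.1 of \citet{zhang2026}, which has $\mu_R$ in place of $\mu_*$.

\begin{theorem}[Monotonicity, uniqueness, and linear convergence]
\label{thm:main}
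Let $R_j,b_j>0$ for all $j$, let $V\succeq0$, and let $\eta_i\ge0$ for all $i$. Then
\begin{equation}
\label{eq:monotone}
\langle\cF(x)-\cF(y),x-y\rangle\ge\mu_*\norm{x-y}^2\qquad\text{for all }x,y\in\cX,
\end{equation}
and there is exactly one pure Nash equilibrium $x^\star$. For every Lipschitz constant $L$ of $\cF$ on $\cX$, every step $0<\tau<2\mu_*/L^2$, and every $x^0\in\cX$, the iterates $x^{t+1}=P_\tau(x^t)$ satisfy
\[
\norm{x^t-x^\star}\le c^t\norm{x^0-x^\star},
\qquad c=\sqrt{1-2\tau\mu_*+\tau^2L^2}<1.
\]
\end{theorem}

There are two steps. The first adds up the one-position inequalities, and the second applies the contraction principle.

\begin{proof}
\emph{Step 1: summing over positions.}
Let $h=x-y$. By \eqref{eq:F},
\[
\langle\cF(x)-\cF(y),h\rangle
=\sum_jR_j\bigl\langle f_{b_j}(y_{\cdot j})-f_{b_j}(x_{\cdot j}),h_{\cdot j}\bigr\rangle
+\sum_i\eta_ih_i^\trans Vh_i.
\]
The first sum is at least $\mu_*\norm h^2$ by Lemma~\ref{lem:identity}, and the second is nonnegative. This is \eqref{eq:monotone}. The lemma and \eqref{eq:F} also show that $\cF$ is Lipschitz, so admissible $L$ and $\tau$ exist.

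\medskip\noindent
\emph{Step 2: one contraction.}
For any such $L$ and $\tau$, (F1) and \eqref{eq:monotone} give
\begin{equation}
\label{eq:contraction}
\norm{P_\tau(x)-P_\tau(y)}^2
\le\norm h^2-2\tau\langle\cF(x)-\cF(y),h\rangle+\tau^2\norm{\cF(x)-\cF(y)}^2
\le c^2\norm h^2.
\end{equation}
By (F3), $P_\tau$ has exactly one fixed point, and the iterates approach it at the stated rate.

Since $\cX$ is a product, $x$ is fixed exactly when $x_i=\Pi_{\cX_i}(x_i+\tau\nabla_{x_i}u_i(x))$ for every $i$. Each $u_i$ is concave in $x_i$, because $\eta_iV\succeq0$ and $s/(B+s)=1-B/(B+s)$ is concave in $s\ge0$ for $B>0$. By (F1) and (F2), $x$ is thus fixed exactly when every $x_i$ is a best response. The fixed points are therefore the pure Nash equilibria.
\end{proof}

\subsection{Sharpness and extensions}

The proof of the theorem is complete, and it does not rely on the two results below. The first shows that the estimate \eqref{eq:square} loses nothing in the worst case.

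\begin{proposition}[Optimal uniform modulus]
\label{prop:sharp}
Fix positive $R_j$, $b_j$, and $\Wb$, and let $\mu>\mu_*$. For some $n$ and some positive capitals summing to $\Wb$, inequality \eqref{eq:monotone} with $\mu$ in place of $\mu_*$ fails in the game with all $\eta_i=0$.
\end{proposition}

\begin{proof}
Choose a position attaining the minimum that defines $\mu_*$, drop its index, and set all exposures elsewhere to zero. For $n\ge2$, let $W_1=(1-1/n)\Wb$ and divide the remaining capital equally. Take
\[
p=(W_1,0,\dots,0),\qquad
v=\Bigl(1,-\frac{1-\theta}{n-1},\dots,-\frac{1-\theta}{n-1}\Bigr),\qquad
q=p-\varepsilon v.
\]
Both profiles are feasible for small $\varepsilon>0$, since $\kappa_i\ge1$. As $\1^\trans v=\theta$, the equality in \eqref{eq:square} gives
\[
\frac{R\langle f_b(q)-f_b(p),p-q\rangle}{\norm{p-q}^2}
=\frac R{ST}\Bigl(1+\frac{\theta^2-2\theta\,w^\trans v}{\norm v^2}\Bigr).
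\]
Let $\varepsilon\to0$ and then $n\to\infty$. Then $ST\to(b+\Wb)^2$, $w^\trans v\to\theta$, and $\norm v\to1$. The ratio tends to $R(1-\theta^2)/(b+\Wb)^2=\mu_*<\mu$.
\end{proof}

The extremal market has one dominant allocator and many small ones. The second result uses the fact that \eqref{eq:identity} describes the whole vector $f_b(q)-f_b(p)$, so that its length can be compared with its inner product with $p-q$. With $\norm V$ denoting the spectral norm, define
\[
\Lambda_R=(n+1)\max_j\frac{R_j}{b_j^2},\qquad
\Lambda_V=\norm V\max_i\eta_i,\qquad
\Lambda=\Lambda_R+\Lambda_V.
\]

\begin{proposition}[Capital-independent steps]
\label{prop:steps}
Under the hypotheses of Theorem~\ref{thm:main}, $\cF$ is cocoercive on $\cX$:
\begin{equation}
\label{eq:cocoercive}
\norm{\cF(x)-\cF(y)}^2\le\Lambda\langle\cF(x)-\cF(y),x-y\rangle.
\end{equation}
For every $0<\tau<2/\Lambda$ and $x^0\in\cX$, the projected iterates satisfy
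\[
\norm{x^t-x^\star}^2\le\bigl(1-\tau(2-\tau\Lambda)\mu_*\bigr)^t\norm{x^0-x^\star}^2.
\]
\end{proposition}

\begin{proof}
In the notation of Lemma~\ref{lem:identity}, put $\delta=f_b(q)-f_b(p)$ and $N=\norm z^2+a^2$. Identity \eqref{eq:identity} and Cauchy--Schwarz give
\[
(ST)^2\norm\delta^2\le\bigl(\norm z+\sqrt n\,|a|\bigr)^2\le(n+1)N.
\]
As in \citet[Lemma~2]{harks2026}, the bounds $2az_i\le a^2+z_i^2\le N$ imply $2a\,w^\trans z\le(\1^\trans w)N$. The equality in \eqref{eq:square} then yields
\[
(ST)^2\langle\delta,z\rangle\ge ST(1-\1^\trans w)N=\frac{b(S+T)}2N\ge b^2N.
\]
Hence $\norm\delta^2\le(n+1)b^{-2}\langle\delta,z\rangle$.

Now let $h=x-y$, and split $\cF(x)-\cF(y)=D_R+D_V$ into its reward and variance parts. Multiplying the last inequality by $R_j^2$ and summing over positions gives $\norm{D_R}^2\le\Lambda_R\langle D_R,h\rangle$. From $V^2\preceq\norm V\,V$ one gets $\norm{D_V}^2\le\Lambda_V\langle D_V,h\rangle$. Therefore
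\[
\norm{D_R+D_V}^2
\le\Bigl(\sqrt{\Lambda_R\langle D_R,h\rangle}+\sqrt{\Lambda_V\langle D_V,h\rangle}\Bigr)^2
\le\Lambda\langle D_R+D_V,h\rangle,
\]
which is \eqref{eq:cocoercive}. By \eqref{eq:cocoercive} and then \eqref{eq:monotone}, the middle expression in \eqref{eq:contraction} is at most $(1-\tau(2-\tau\Lambda)\mu_*)\norm h^2$. The identification of fixed points with equilibria holds for every $\tau>0$, so taking $y=x^\star$ finishes the proof.
\end{proof}

\section{Implications, Scope, and Limitations}
\label{sec:discussion}

\paragraph{Certified steps can be much longer.}
\citet{zhang2026} note that their certified step is conservative. By \eqref{eq:cocoercive}, $\Lambda$ is a Lipschitz constant of $\cF$. With $L=\Lambda$, their bound allows $\tau<2\mu_R/\Lambda^2$ and gives a factor of at best $1-(\mu_R/\Lambda)^2$ per step in squared distance. Proposition~\ref{prop:steps} allows $\tau<2/\Lambda$ and gives the factor $1-\mu_*/\Lambda$ at $\tau=1/\Lambda$. For identical positions and no variance penalty, the ratio of the two step bounds is $(n+1)(1+\Wb/b)^3$, which equals $135$ when $n=4$, $\Wb=4$, and $b=2$. These are worst-case guarantees, and the rate still depends on capital through $\mu_*$.

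\paragraph{Collateral architecture plays no role in the proof.}
Theorem~\ref{thm:main} and Proposition~\ref{prop:steps} use only that each $\cX_i$ is a nonempty closed convex subset of $[0,W_i]^m$. They hold unchanged under any other constraints of that kind.

\paragraph{Scope.}
The identity is specific to proportional sharing, whereas the Jacobian method of \citet{harks2026} covers a broad class of congestion costs. Positive background stake is needed for the bounds, as it is in the original theorem. The optimality of $\mu_*$ is uniform over markets, and a particular market may have a larger modulus.

\section{Conclusion}

Under proportional sharing, the change in marginal rewards between two profiles has the closed form \eqref{eq:identity}. With positive reward pools, positive background stakes, and convex mean--variance costs, that formula reduces the equilibrium theorem to one completed square and one contraction.

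\section*{Use of generative AI}
This note, including its proofs, was written by an AI system. It reports no numerical experiments or machine verification.

\begin{thebibliography}{99}

\bibitem[Ba et~al.(2025)]{ba2025}
W.~Ba, T.~Lin, J.~Zhang, and Z.~Zhou. 2025.
Doubly optimal no-regret online learning in strongly monotone games with bandit feedback.
\emph{Operations Research}. arXiv:2112.02856.

\bibitem[Bravo et~al.(2018)]{bravo2018}
M.~Bravo, D.~S. Leslie, and P.~Mertikopoulos. 2018.
Bandit learning in concave $N$-person games. arXiv:1810.01925.

\bibitem[Ewerhart and Quartieri(2020)]{ewerhart2020}
C.~Ewerhart and F.~Quartieri. 2020.
Unique equilibrium in contests with incomplete information.
\emph{Economic Theory} 70, 243--271.

\bibitem[Facchinei and Pang(2003)]{facchinei2003}
F.~Facchinei and J.-S. Pang. 2003.
\emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer.

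\bibitem[Gawronsky and Huang(2026)]{gawronsky2026}
M.~Gawronsky and C.-S. Huang. 2026.
Information games: Strategic repositioning in language-model representations. arXiv:2609.37820.

\bibitem[Goodman(1980)]{goodman1980}
J.~C. Goodman. 1980.
A note on existence and uniqueness of equilibrium points for concave $N$-person games.
\emph{Econometrica} 48(1), 251.

\bibitem[Harks(2026)]{harks2026}
T.~Harks. 2026.
Monotonicity, uniqueness and Frank--Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684.

\bibitem[Lions and Stampacchia(1967)]{lions1967}
J.-L. Lions and G.~Stampacchia. 1967.
Variational inequalities.
\emph{Communications on Pure and Applied Mathematics} 20(3), 493--519.

\bibitem[Rosen(1965)]{rosen1965}
J.~B. Rosen. 1965.
Existence and uniqueness of equilibrium points for concave $N$-person games.
\emph{Econometrica} 33(3), 520--534.

\bibitem[Sonin et~al.(2026)]{sonin2026}
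I.~M. Sonin, G.~Gaitsgori, and Y.~Malinovsky. 2026.
The game of marginal utilities. arXiv:2608.10373.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Z.~Zhang, J.~Cho, and F.~Marmolejo-Coss\'io. 2026.
Collateral architecture and correlated slashing in liquid restaking. arXiv:2611.31700.

\bibitem[Zhu and Marcotte(1996)]{zhu1996}
D.~L. Zhu and P.~Marcotte. 1996.
Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities.
\emph{SIAM Journal on Optimization} 6(3), 714--726.

\end{thebibliography}

\end{document}
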